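# Grounding As Linear Algebra

Claude

*Autonomous unpublished manuscript*

## 1 Grounding

A learner who hears whole sentences, and sees what whole sentences mean, must still work out what each morpheme contributes. When the meaning of a sentence is the multiset sum of the meanings of its morphemes, how much can such a learner recover? The main theorem of (Kobele et al., 2003), their Theorem 3, gives the answer: whatever the set of sentences, a learner can converge on exactly those meaning maps which agree with the target on that set. Their proof follows a population of partial hypotheses as it is generated, merged and thinned out. This note gives a proof that tracks no hypotheses. The learner keeps a basis of the sentences it hears, and uses the fact that a linear map is determined by its values on a basis.

The ingredients are not new. The closest work is (Khani et al., 2016), where the same semantics is written as a linear system in order to make guaranteed predictions and to select training examples. It is shown there that all consistent maps agree on any linear combination of the training inputs, which is the algebraic step used below. Storing only independent examples is a standard device in on-line learning (e.g., (Li et al., 2011); compare (Helmbold et al., 1990)). Replacing a language by a finite subset on which to compare homomorphisms is the idea of a test set, familiar from Ehrenfeucht's conjecture (Albert and Lawrence, 1985). Our contribution is to observe that these ideas prove the grounding theorem at full strength in a few lines. No result of the cited papers is assumed.

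## 2 Linearizing Grounding

We work in the setting of (Kobele et al., 2003). There is a finite set $\Sigma$ of morphemes and a set $M$ of sememes. Sentences are strings over $\Sigma$, and meanings are finite multisets over $M$. A *meaning map* $\nu$ assigns a meaning to each morpheme, and extends to sentences by $\nu^*(s)=\nu(s_1)\uplus\dots\uplus\nu(s_{|s|})$. For $S\subseteq\Sigma^*$, we call $\nu$ and $\mu$ *$S$-equivalent* if $\nu^*$ and $\mu^*$ agree on $S$. The class $\mathcal L_S$ has one member $\langle S,\mu\rangle$ for each meaning map $\mu$.

A *text* for $\langle S,\mu\rangle$ is an infinite sequence whose terms are exactly the data $\langle s,\mu^*(s)\rangle$ with $s\in S$, in any order and with any repetitions (Gold, 1967). We take $S$ to be nonempty, so that texts exist. A map $\nu$ *fits* a set of data if $\nu^*(s)=m$ for each $\langle s,m\rangle$ in the set. A learner *identifies $\mathcal L_S$ in the limit* if, on each text for each $\langle S,\mu\rangle$, its output is eventually constant and describes the set of all maps $S$-equivalent to $\mu$. This is the criterion established by Kobele et al. (see their footnote 1), and it asks for more than a single correct map. Identification is *exact* if the learner always converges on $\mu$ itself.

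Regard a meaning as a vector of multiplicities in $\mathbb Q^M$, so that $\uplus$ is addition. Let the *count vector* $c(s)\in\mathbb Q^\Sigma$ record how often each morpheme occurs in $s$. The definition of $\nu^*$ then says that it is linear in $c(s)$:

$$\nu^*(s)=\sum_{w\in\Sigma}c(s)_w\,\nu(w). \tag{1}$$

The learner holds a set $Lex$ of data, initially empty, and conjectures the maps that fit $Lex$. It is told nothing about $S$.

**Algorithm 1** On input $\langle s,m\rangle$

> **if** $c(s)\notin\operatorname{span}\{c(b)\mid\langle b,m'\rangle\in Lex\}$
>
> $\qquad Lex\leftarrow Lex\cup\{\langle s,m\rangle\}$

The test is carried out by Gaussian elimination.

**Example 1** Suppose that a text begins

$$\langle w_1w_2,\{0,1\}\rangle,\quad\langle w_1w_3,\{0,2\}\rangle,\quad\langle w_4w_2,\{0,1,3\}\rangle,\quad\langle w_4w_3,\{0,2,3\}\rangle.$$

The first three data are stored. The fourth is dropped, because $c(w_4w_3)=c(w_1w_3)+c(w_4w_2)-c(w_1w_2)$. Nothing is lost: any map that fits the first three must send $w_4w_3$ to $\{0,2\}+\{0,1,3\}-\{0,1\}=\{0,2,3\}$.

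The same calculation proves the main theorem.

**Theorem 1** Algorithm 1 identifies $\mathcal L_S$ in the limit for every $S\subseteq\Sigma^*$, and changes its output at most $|\Sigma|$ times.

**Proof:** Fix a text for $\langle S,\mu\rangle$. The stored count vectors are linearly independent, so the sentences ever stored form a finite list $b_1,\dots,b_r\in S$ with $r\le|\Sigma|$.[^1] Each $s\in S$ appears in the text and, whether it is stored or dropped, satisfies $c(s)=\sum_i q_i\,c(b_i)$ for some rationals $q_i$. By (1), $\nu^*(s)=\sum_i q_i\,\nu^*(b_i)$ for every map $\nu$, including $\mu$. Hence $\nu^*$ agrees with $\mu^*$ on $S$ iff it does so on $b_1,\dots,b_r$, that is, iff $\nu$ fits the final $Lex$. □

[^1]: The only outside fact used is that $\mathbb Q^k$ contains at most $k$ independent vectors. This is clear for $k=0$. For $k>0$, if some vector in the family has a nonzero first coordinate, subtract multiples of it to clear that coordinate from the others, and discard it. In either case, at most one vector is lost, and the remaining ones are independent and lie in a copy of $\mathbb Q^{k-1}$. Apply induction.

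The conjecture can be written out as a list whenever one is wanted. If $w$ occurs in a stored datum $\langle b,m\rangle$, a fitting map must send $w$ to a sub-multiset of $m$. Trying these finitely many possibilities lists all fitting assignments to the stored morphemes, and any other morphemes are unconstrained. To obtain a single map, take the first assignment listed and send the other morphemes to $\emptyset$. Both outputs depend only on $Lex$, so both converge.

We also recover the characterization of exact identifiability in (Kobele et al., 2003, Corollary 1). It is the equivalence of (a) and (b) below, to which we can add a condition on the sentences alone.

**Corollary 1** For $M\ne\emptyset$, the following are equivalent:

(a) $\mathcal L_S$ is exactly identifiable in the limit;

(b) distinct meaning maps are never $S$-equivalent;

(c) the count vectors of $S$ span $\mathbb Q^\Sigma$.

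**Proof:** Equivalent maps have the same texts, so (a) implies (b). Under (b), the set identified in Theorem 1 is $\{\mu\}$, which gives (a).

If (c) holds, each $c(w)$ is a linear combination of count vectors of $S$. By (1), $\nu(w)$ is then determined by the values of $\nu^*$ on $S$, which gives (b). If (c) fails, there is a nonzero integer vector $z$ orthogonal to $c(s)$ for all $s\in S$. Fix a sememe, and let $\mu(w)$ and $\nu(w)$ consist of $\max(z_w,0)$ and $\max(-z_w,0)$ copies of it, respectively. These maps are distinct, and by (1) they are $S$-equivalent. □

(If $M=\emptyset$ there is only one map, and (a) and (b) hold trivially.)

## 3 Grounding by Elimination

Every wrong map is refuted at some point in a text. The content of the theorem is that there is one point by which they have all been refuted. Kobele et al. reach that point by counting hypotheses. Even without its apparatus of partitions, partial functions and joins, their argument has three stages: wait until every morpheme has been heard, bound the number of surviving maps, and wait again for a counterexample to each wrong survivor.[^2] The proof above has none of these stages, since one basis refutes all wrong maps together. It also needs no assumption that every morpheme occurs in $S$ (their footnote 2).

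[^2]: Their proof asserts that there are finitely many meaning maps. There are infinitely many once $\Sigma$ and $M$ are nonempty, but the step is easily repaired by counting only the maps that the learner holds.

The other natural route is identification by enumeration (Gold, 1967): list all meaning maps and always conjecture the first that fits the data. That argument is short too, but it proves less. It yields one member of the equivalence class and says nothing about the infinitely many maps later in the list. To obtain the whole class one must still show that the wrong maps among those are refuted by a common time.

One might read the original theorem as a claim about the particular learner of Kobele et al., their Algorithm 2. That learner forms the set $H$ of all assignments to the morphemes of the current sentence that fit the current datum. On the first input it adopts $H$. On each later input it adopts all unions $h\cup g$, where $h$ is a hypothesis it already holds, $g\in H$, and the two agree on their common domain. Theorem 1 covers this reading as well.

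**Corollary 2** After each input, the hypotheses held by Algorithm 2 of (Kobele et al., 2003) are exactly the assignments listed from $Lex$ in §2. That algorithm therefore identifies every $\mathcal L_S$ in the limit, with at most $|\Sigma|$ revisions.

**Proof:** An assignment to the morphemes of two sets of data fits both sets iff it is the union of two compatible assignments, one fitting each. By induction, their learner holds exactly the assignments to the morphemes heard so far that fit the data heard so far. The morphemes heard are those occurring in $Lex$, since a sentence containing a new morpheme is always stored. Finally, the proof of Theorem 1, applied to the initial segment of the text, shows that fitting the data heard so far is the same as fitting $Lex$. □

## 4 Grounding and Memory

Kobele et al. close by noting that their learner may be very costly, and that ignoring data to save work may damage learnability. Theorem 1 shows that all but at most $|\Sigma|$ of the data can safely be ignored. Deciding which ones takes time polynomial in $|\Sigma|$ and the lengths of the sentences involved.

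Two costs remain. Writing the conjecture out as a list can take exponential time: the sentence $w_1w_2$, paired with $n$ distinct sememes, already admits $2^n$ assignments. And a text may postpone its last informative sentence for arbitrarily long, so the bound is on how often the learner revises its conjecture and not on how long it must listen.
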